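# Center-Outward q-Dominance: A Midpoint Proof of the Finite-Sample Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Center-outward $q$-dominance compares multivariate distributions through their optimal transport quantiles. Van der Laag, Wang, Bäck and Fan showed that it implies strong first-order stochastic dominance (FSD), and gave a sample size threshold $n^*(\delta)$ for the Type I error of its empirical test. We give a short, self-contained proof of this guarantee. It rests on one observation: after the sample is pulled back to the unit ball, the length of a matched pair is a Lipschitz function of its midpoint. The proof needs no smooth interpolation, $\epsilon$-net, Voronoi partition or imported risk bound for transport maps. It covers every grid exponent $\theta\in(0,1)$, and its threshold contains no sample-dependent constant.

## 1 Introduction

Choosing between two candidates with several noisy objectives means comparing two multivariate distributions from samples. For this task, van der Laag et al. (2025) introduced *center-outward $q$-dominance*. Both samples are optimally matched to one grid in the unit ball, and observations sharing a grid point are compared coordinatewise.

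Their theory has two theorems. The first says that $q$-dominance at all quantiles implies strong FSD, and follows almost directly from the definition. The second carries the technical work. It says that for bi-Lipschitz quantile functions, dominance of the distributions passes to the samples with probability at least $1-\delta$ once $n\ge n^*(\delta)$.

The second theorem requires control of the empirical quantile map at *every* grid point, including those near the boundary. Related work offers three kinds of control:

- **Uniform convergence:** qualitative consistency (Hallin et al. 2021; Segers 2022) and local rates in the semi-discrete setting (Ghosal and Sen 2022);
- **Mean-square stability:** bounds on the average error near a smooth transport map (Gigli 2011; Manole et al. 2024; Balakrishnan and Manole 2025);
- **Displacement bounds:** estimates of the longest move by the transport cost, for a source with a lower bound on the mass of all balls (Bouchitté, Jimenez, and Rajesh 2007), also for costs comparable to squared distance (Xu 2026, Lemma C.1).

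The original proof, the only one we know, imports a mean-square bound from Manole et al. To make it uniform, it interpolates the empirical map smoothly, moves from the grid to the ball by a Voronoi partition, passes to an $\epsilon$-net, and combines two tail estimates. These steps restrict the shape of the grid. They also leave the interpolant's Lipschitz constant, which depends on the sample, inside $n^*(\delta)$.

We work with the finite matching itself. Exchanging two partners cannot lower its cost, and this forces pairs with nearby midpoints to have nearly equal lengths. One long pair therefore produces many long pairs, which a small total cost rules out. This argument is deterministic, and probability enters only through a binomial variance and Markov's inequality.

The ideas involved have a history. Parametrizing a monotone relation by midpoints is due to Minty (1962), and Carlier, Pegon, and Tamanini (2023) and Wiesel and Xu (2024) use it to control transport plans. Our mean-square step is a finite form of the stability argument in the second item above. Our averaging step follows the principle of the third item, adapted to two discrete marginals. Our contribution is to combine these into a direct proof, with each step proved here.

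Sections 2 and 3 fix the notation, Section 4 states both theorems, and Appendix A proves the finite-sample guarantee.

## 2 Background

### 2.1 Stochastic Dominance

Inequalities between vectors are coordinatewise, and $|\cdot|$ is the Euclidean norm.

**Definition 1 (Strong FSD).** $P_1$ strongly dominates $P_2$ if $\int f\,dP_1\ge\int f\,dP_2$ for each non-decreasing $f:\mathbb R^d\to\mathbb R$ for which both integrals exist.

### 2.2 Wasserstein Distance

For probability measures on a bounded subset of $\mathbb R^d$, let $W_2^2(\mu,\nu)$ be the minimum of $\mathbb E|X-Y|^2$ over couplings $X\sim\mu$, $Y\sim\nu$. We use two textbook facts (Villani 2003):

1. $W_2$ is a metric, and it metrizes weak convergence of such measures.
2. Between the uniform measures on two lists of $n$ points, the minimum is attained by a permutation (Birkhoff's theorem).

## 3 Center-Outward Ranks and Signs

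We recall the construction of Hallin et al. (2021). Throughout, $d\ge2$ and $\mathbb S_d$ is the open unit ball.

### 3.1 Theoretical Definition

Let $U_d$ be the law of $\rho S$, where $\rho$ and $S$ are independent and uniform on $[0,1]$ and on the unit sphere. Its density on $\mathbb S_d$ is $|z|^{1-d}/(d\operatorname{vol}\mathbb S_d)$, so

$$
U_d(B)\ge r^d/d\qquad\text{for every ball }B\subseteq\mathbb S_d\text{ of radius }r. \tag{1}
$$

The *quantile function* of an absolutely continuous $P$ is the a.e. unique gradient $Q=\nabla\psi$ of a convex function on $\mathbb S_d$ that pushes $U_d$ to $P$. The *distribution function* is $F=\nabla\psi^*$, where $\psi^*$ is the Legendre transform. Since $z\in\partial\psi^*(Q(z))$ and $\psi^*$ is differentiable $P$-a.e., we have $F(Q(z))=z$ for $U_d$-a.e. $z$.

We call $Q$ *$L$-bi-Lipschitz* if $L^{-1}|u-v|\le|Q(u)-Q(v)|\le L|u-v|$ on $\mathbb S_d$. Necessarily $L\ge1$.

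### 3.2 Empirical Estimation

Write $n=n_Rn_S+n_0$. The *augmented grid* $g_1,\dots,g_n$ consists of the products of the radii $j/(n_R+1)$, $1\le j\le n_R$, with $n_S$ unit directions, together with $n_0$ copies of the origin. The construction requires its uniform measure to converge weakly to $U_d$. Equivalently,

$$
w_n:=W_2\Big(\frac1n\sum_{j}\delta_{g_j},\,U_d\Big)\longrightarrow0 .
$$

The *empirical quantile map* $\widehat Q$ assigns $n$ observations bijectively to the $n$ grid points so as to minimize the total squared distance. Any minimizer may be used.

Our guarantee holds for all such grids and is stated in terms of the deterministic number $w_n$. For a closed formula we also need a rate for $w_n$. Van der Laag et al. ask for regular directions without defining the term, and use a covering radius of order $n_S^{-1/(d-1)}$. We use the equal-area form of this property.

**Definition 2.** The directions are *regular with constant $A$* if the sphere splits into $n_S$ cells of equal area, one per direction, each lying within distance $An_S^{-1/(d-1)}$ of its direction.

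Equally spaced directions in the plane have $A=\pi$. Regular directions exist for all $d$ and $n_S$, with $A$ depending only on $d$ (Leopardi 2009).

For regular directions, round $S$ to the direction of its cell. Round $\rho\in(\frac{j-1}{n_R},\frac j{n_R}]$ to $\frac j{n_R+1}$, which lies in the same interval. With probability $n_0/n$, independently, send the point to the origin instead. This couples $U_d$ to the grid and gives

$$
w_n^2\le\big(n_R^{-1}+An_S^{-1/(d-1)}\big)^2+n_0/n. \tag{2}
$$

## 4 Center-Outward Dominance Relation

Let $P_1,P_2$ be absolutely continuous, with quantile functions $Q_1,Q_2$ and distribution functions $F_1,F_2$.

**Definition 3 (van der Laag et al. 2025).** For $q\in[0,1)$, write $P_1\succeq_qP_2$ if $Q_1(F_2(y))\ge y$ whenever $|F_2(y)|\le q$.

### 4.1 Theoretical Properties

For completeness we include the first theorem. The coupling is the original one, but the coupling characterization of FSD is not needed.

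**Theorem 1.** *If $P_1\succeq_qP_2$ for all $q\in[0,1)$, then $P_1$ strongly dominates $P_2$.*

*Proof.* Taking $y=Q_2(z)$ gives $Q_1\ge Q_2$ almost everywhere. So for non-decreasing $f$,
$$\int f\,dP_1=\int f(Q_1)\,dU_d\ge\int f(Q_2)\,dU_d=\int f\,dP_2. \qquad\square$$

For continuous quantile functions, the same hypothesis gives a nonnegative *margin*

$$
\Delta:=\inf_{z\in\mathbb S_d}\ \min_{1\le k\le d}\big(Q_1(z)-Q_2(z)\big)_k .
$$

### 4.2 Empirical Test

Let $X^{(n)}$ and $Y^{(n)}$ be i.i.d. samples of size $n$ from $P_1$ and $P_2$. Write $X^{(n)}\succeq_qY^{(n)}$ if $\widehat Q_1(g)\ge\widehat Q_2(g)$ at all grid points with $|g|\le q$. At a repeated origin, this is required for every choice of the two assigned values. The test *accepts* if $X^{(n)}\succeq_qY^{(n)}$ for all $q=j/(n_R+1)$, $0\le j\le n_R$.

The original statement does not list $\Delta>0$ as a hypothesis, but its threshold divides by $\Delta^{d+2}$ and is finite only in that case. The condition cannot be dropped.

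**Example 1.** Let $P_1=P_2=U_d$, with independent samples. Both quantile functions are the identity, so $q$-dominance holds with $\Delta=0$. Acceptance implies $\sum_j(X_j)_1\ge\sum_j(Y_j)_1$, which has probability $1/2$ by symmetry. Hence no finite threshold exists for $\delta<1/2$.

We therefore state the margin explicitly. Put

$$
\kappa_n:=\begin{cases}n^{-1/2},&d\le3,\\ n^{-1/2}\log n,&d=4,\\ n^{-2/d},&d\ge5.\end{cases}
$$

**Theorem 2.** *Let $Q_1,Q_2$ be bi-Lipschitz with constants $L_1,L_2$, and let $P_1\succeq_qP_2$ for all $q\in[0,1)$, with margin $\Delta>0$. Fix $\delta\in(0,1)$ and set*

$$
L:=\max\{L_1,L_2\},\qquad \eta:=\frac1{3dL^2}\Big(\frac{\Delta}{48L^3}\Big)^{d+2}.
$$

*(i) On any augmented grid, the test accepts with probability at least $1-\delta$ whenever $n\ge2$ and*

$$
w_n^2\le\eta,\qquad \kappa_n\le\frac{\delta\eta}{88d}. \tag{3}
$$

*In particular, it does so for all large $n$.*

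*(ii) Let $n_R=n^\theta$ and $n_S=n^{1-\theta}$ with any $\theta\in(0,1)$, and let the directions be regular with constant $A$. Put $\alpha:=\min\{\theta,\frac{1-\theta}{d-1}\}$ and $M:=\max\{9,\frac{88d}{\delta\eta}\}$. Then (3) holds for all $n\ge n^*(\delta)$, where*

$$
n^*(\delta):=\max\bigg\{\Big(\frac{(1+A)^2}{\eta}\Big)^{\frac1{2\alpha}},\ N\bigg\},\qquad
N:=\begin{cases}M^2,&d\le3,\\ (4M\log M)^2,&d=4,\\ M^{d/2},&d\ge5.\end{cases}
$$

The proof is in Appendix A.

The original theorem takes $\theta\in(\frac1{2d},\frac{d+1}{2d})$ for $d\le4$ and $\theta\in(\frac{d-2}{d^2},\frac{2d-3}{d^2})$ for $d\ge5$. Both ranges lie in $(0,1)$. Up to constants, the two thresholds solve the following inequalities.

| | Grid condition | Sampling condition |
|---|---|---|
| van der Laag et al. | $n^{-2\alpha}\lesssim\delta^2\Delta^{d+2}$ | $n^{1-\alpha d}\kappa_n\lesssim\delta^2\Delta^{d+2}$ |
| Theorem 2 | $n^{-2\alpha}\lesssim\Delta^{d+2}$ | $\kappa_n\lesssim\delta\,\Delta^{d+2}$ |

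Since $\alpha\le1/d$ and $\delta<1$, the second row asks for less. We do not compare the constants, because the original ones are partly unspecified and partly sample-dependent.

## 5 Conclusion

The finite-sample guarantee for $q$-dominance follows from a deterministic property of optimal matchings and an elementary count of sample points in cubes. Exchanging two partners supplies the Lipschitz bound for which the original proof used an interpolant. Because the argument stays with the matched pairs, it treats the outermost grid points and the repeated origin like all others, and it places no restriction on $\theta$. We have not optimized the constants and do not claim that the threshold is sharp.

## Appendix A: Proof of Theorem 2

**Lemma 3 (Midpoint lemma).** *Let $\psi$ be convex on $\mathbb S_d$ with $L$-bi-Lipschitz gradient $Q$. Let $(g_j)_{j\le n}$ and $(u_j)_{j\le n}$ be lists in $\mathbb S_d$ whose uniform measures are both within $W_2$-distance $s$ of $U_d$. If the identity permutation minimizes $\sum_j|g_j-Q(u_{\pi(j)})|^2$, then*

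$$
\max_j|u_j-g_j|\le24L^2\,(3dL^2s^2)^{1/(d+2)} .
$$

*Proof.* Write $D_j:=|u_j-g_j|$ for the length of pair $j$ and $m_j:=(u_j+g_j)/2$ for its midpoint.

By Rademacher's theorem, $Q$ is differentiable almost everywhere. Its derivative is the distributional Hessian of $\psi$, hence symmetric and positive semidefinite, and the bi-Lipschitz bounds put its eigenvalues in $[1/L,L]$. Thus $\psi-|\cdot|^2/(2L)$ and $L|\cdot|^2/2-\psi$ are convex, which gives

$$
\frac{|g-u|^2}{2L}\ \le\ c(g,u):=\psi(g)-\psi(u)-\langle Q(u),g-u\rangle\ \le\ \frac L2|g-u|^2. \tag{4}
$$

*Step 1: pairs are short on average.* The costs $c(g,u)$ and $\frac12|g-Q(u)|^2$ differ by a function of $g$ plus a function of $u$. So the identity also minimizes $\sum_jc(g_j,u_{\pi(j)})$. The two lists are within $W_2$-distance $2s$ of each other, and (4) yields

$$
\frac1n\sum_jD_j^2\le L^2\min_\pi\frac1n\sum_j|g_j-u_{\pi(j)}|^2\le(2Ls)^2. \tag{5}
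$$

*Step 2: length is Lipschitz in the midpoint.* Exchanging the partners of $g_j$ and $g_k$ cannot lower the cost, so $\langle Q(u_j)-Q(u_k),g_j-g_k\rangle\ge0$. Also, by (4),

$$
\langle Q(u_j)-Q(u_k),u_j-u_k\rangle=c(u_j,u_k)+c(u_k,u_j)\ge L^{-1}|u_j-u_k|^2 .
$$

Adding the two inequalities gives

$$
L^{-1}|u_j-u_k|^2\le2\langle Q(u_j)-Q(u_k),m_j-m_k\rangle\le2L\,|u_j-u_k|\,|m_j-m_k| .
$$

Hence $|u_j-u_k|\le2L^2|m_j-m_k|$. Since $D_j=2|u_j-m_j|$ and $L\ge1$, we obtain

$$
D_j\le D_k+6L^2|m_j-m_k|\qquad\text{for all }j,k. \tag{6}
$$

*Step 3: no pair is long.* Couple a uniform index $K\in\{1,\dots,n\}$ with $Z\sim U_d$ so that $\mathbb E|Z-g_K|^2\le s^2$. Put $R:=|Z-g_K|+D_K$. By (5) and Minkowski's inequality, $\mathbb ER^2\le(3Ls)^2$.

Fix $j$ with $D_j>0$ and let $r:=D_j/(24L^2)<1$. The ball $B:=(1-r)m_j+r\mathbb S_d$ lies in $\mathbb S_d$, and its points are within $2r$ of $m_j$. On the event $Z\in B$, inequality (6) with $k=K$ gives

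$$
24L^2r=D_j\le D_K+6L^2\big(2r+|Z-g_K|+\tfrac12D_K\big)\le6L^2(2r+R),
$$

so $R\ge2r$. By (1), this event has probability at least $r^d/d$. Therefore $4r^{d+2}/d\le\mathbb ER^2\le9L^2s^2$, and so $r^{d+2}\le3dL^2s^2$. $\square$

The only probabilistic input is a standard bound on the empirical measure (Fournier and Guillin 2015; Weed and Bach 2019). We include its usual dyadic proof to make the constant explicit.

**Lemma 4.** *The empirical measure $\nu$ of $n\ge2$ independent draws from $U_d$ satisfies $\mathbb EW_2^2(\nu,U_d)\le44d\,\kappa_n$.*

*Proof.* At level $k$, split $[-1,1)^d$ into $2^{kd}$ dyadic cubes, each of squared diameter $4d\,4^{-k}$. Let $T:=\lfloor d^{-1}\log_2n\rfloor$. For $k=T,T-1,\dots,0$, couple as much of the remaining mass of $\nu$ and $U_d$ as possible inside each cube of level $k$.

The mass left after level $k$ is $e_k=\frac12\sum_C|\nu(C)-U_d(C)|$, where $C$ runs over the cubes of that level. Since $\operatorname{Var}\nu(C)\le U_d(C)/n$, Cauchy–Schwarz gives $\mathbb Ee_k\le\frac12\,2^{kd/2}n^{-1/2}$. At most $e_k$ is coupled at level $k-1$, so

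$$
\mathbb EW_2^2(\nu,U_d)\le4d\,4^{-T}+\sum_{k=1}^T16d\,4^{-k}\,\mathbb Ee_k
\le16d\,n^{-2/d}+8d\,n^{-1/2}\sum_{k=1}^T2^{k(d/2-2)} .
$$

The last sum is at most $3.5$ for $d\le3$, at most $\log n$ for $d=4$, and at most $3.5\,n^{1/2-2/d}$ for $d\ge5$. Each case gives the claim. $\square$

**Proof of Theorem 2.** (i) For $i=1,2$, apply $Q_i^{-1}$ to the sample from $P_i$. This gives $n$ independent draws from $U_d$, with empirical measure $\nu_i$. By Lemma 4, Markov's inequality and (3), both $W_2^2(\nu_1,U_d)$ and $W_2^2(\nu_2,U_d)$ are at most $\eta$, except with probability at most $88d\,\kappa_n/\eta\le\delta$.

When both are at most $\eta$, label each sample by its assigned grid points and apply Lemma 3 with $s^2=\eta$. It gives $|u_j-g_j|\le\Delta/(2L)$ for all $j$. So every observation that $\widehat Q_i$ assigns to a grid point $g$ is within $\Delta/2$ of $Q_i(g)$. Consequently, in each coordinate $k$,

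$$
\widehat Q_1(g)_k\ \ge\ Q_1(g)_k-\frac\Delta2\ \ge\ Q_2(g)_k+\frac\Delta2\ \ge\ \widehat Q_2(g)_k .
$$

This holds for all values assigned to a repeated origin as well, so the test accepts.

(ii) Here $n_0=0$, so (2) gives $w_n\le(1+A)n^{-\alpha}$, and the first term of $n^*(\delta)$ ensures $w_n^2\le\eta$. It remains to check that $n\ge N$ implies $\kappa_n\le1/M$. For $d\ne4$ this is immediate. For $d=4$, the function $x^{-1/2}\log x$ decreases on $[e^2,\infty)$, and $4\log M\le M$ because $M\ge9$. Hence

$$
\kappa_n\le\frac{2\log(4M\log M)}{4M\log M}\le\frac1M. \qquad\square
$$
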